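# Dimension-free and exact guarantees on the objective value for the scenario approach via duality and localization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the gap between the optimal values of a robust convex program with $d$ variables and of its scenario program with $N$ samples. Under Slater, Lipschitz and regularity conditions, Wang and Jungers gave a bound on this gap that fails with probability at most $d(1-\epsilon)^N$. We show that the factor $d$ can be removed. Under the same conditions we derive a bound that does not involve $d$. When the inverse of the regularity function is concave, it replaces $d$ by $(1+1/N)^N<\mathrm e$, which is optimal for every $N$ and $\epsilon$. For densities bounded above and below on a convex body or a sphere, we prove that the worst-case failure probability over all programs is exactly $(1-\epsilon)^N$, provided that $\epsilon$ and $1/(N\epsilon)$ are below thresholds depending only on the distribution. An example compares the resulting sample sizes.

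## I. Introduction

A robust optimization problem asks for a decision that satisfies a constraint for every value of an uncertain parameter. The scenario approach keeps only finitely many randomly drawn constraints [1]. The probability that the resulting decision violates a new constraint is well understood. Tight bounds for convex programs are given in [2], [3], sharp bounds for more general decision rules in [4], and margin-based bounds without explicit dependence on the dimension in [5]. These results do not by themselves locate the optimal value of the robust problem.

Guarantees on that value were obtained by Mohajerin Esfahani, Sutter and Lygeros [6], building on [7]. Suppose that the constraint is Lipschitz in the uncertainty and that every ball of radius $r$ has probability at least $\epsilon$. Their result certifies a gap of at most $Lr$, for an explicit constant $L$ and with confidence $1-\beta$, from order $(d+\ln(1/\beta))/\epsilon$ samples. Wang and Jungers [8] lowered this number to about $\ln(d/\beta)/\epsilon$, which is the best bound of this form that we know. They observe that $d$ constraints determine the robust value and require a sample near each of them. One can also use covering arguments, which extend to non-convex problems [9]. Requiring a sample near every point of the uncertainty set avoids $d$, but costs a factor $\ln(1/\epsilon)$ [10].

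Our starting point is that the samples need only be close to the determining constraints *on average*, with weights given by the Lagrange multipliers. The worst-case behavior of the scenario approach then becomes an extremal problem for the upper tail of an average of dependent nearest-neighbor distances.

We make two contributions. First, for arbitrary distributions we give a bound that is independent of $d$. Under a concavity condition its failure probability is $(1+1/N)^N(1-\epsilon)^N$, and this cannot be improved (Theorem 2 and Proposition 1). Second, for a class containing the uniform distributions on boxes, ellipsoids, polytopes and spheres, we remove the remaining factor at high confidence (Theorem 3). In that regime no convex program is harder than a program with one variable, and the required sample size is determined exactly.

Section II recalls the setting and the bound of [8]. Section III proves the dimension-free bound and its tightness. Section IV proves the exact bound, and Section V gives an example.

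**Notation.** The Euclidean norm is $\|\cdot\|$, and $\mathbb B_r(z)$ is the closed ball with center $z$ and radius $r$. We write $a_+=\max\{a,0\}$ and $a_-=(-a)_+$. The symbol $\triangle$ denotes symmetric difference, $\mathbf 1\{\cdot\}$ an indicator, and $\mathbb E$ expectation.

## II. Preliminaries

Let $\Delta\subset\mathbb R^m$ be compact with diameter $R$, and let $\mathbb P$ be a Borel probability measure on $\Delta$. The robust convex program (RCP) is
$$J^\star:=\min_{x\in X}\ c^\top x\quad\text{s.t.}\quad f(x,\delta)\le0,\ \forall\delta\in\Delta. \tag{1}$$
For independent samples $\omega_N=(\delta_1,\dots,\delta_N)$ from $\mathbb P$, the scenario convex program (SCP) is
$$g_N(\omega_N):=\min_{x\in X}\ c^\top x\quad\text{s.t.}\quad f(x,\delta_j)\le0,\ j=1,\dots,N. \tag{2}$$

**Assumption 1.** The set $X\subset\mathbb R^d$ is compact and convex, and each $f(\cdot,\delta):X\to\mathbb R$ is convex and lower semi-continuous (l.s.c.).

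**Assumption 2** (Slater's condition). Some $x_0\in X$ satisfies $s_0:=-\sup_{\delta\in\Delta}f(x_0,\delta)>0$.

**Assumption 3.** Each $f(x,\cdot)$ is Lipschitz on $\Delta$ with constant $L_\delta$.

**Assumption 4.** A nondecreasing right-continuous function $\varphi:[0,\infty)\to[0,1]$ with limit $1$ satisfies
$$v_z(r):=\mathbb P\{\mathbb B_r(z)\cap\Delta\}\ge\varphi(r),\qquad\forall z\in\Delta,\ r\ge0.$$

We put $\varphi^{-1}(u):=\min\{r:\varphi(r)\ge u\}$ for $u\in(0,1)$. The best choice of $\varphi$ is $\varphi_*(r):=\inf_{z\in\Delta} v_z(r)$. Compactness of $\Delta$ is no restriction relative to [8], where the regularity condition forces boundedness and $f$ is Lipschitz on the closure.

Throughout, $L$ is any positive number with
$$L\ge L_\delta\,(c^\top x_0-J^\star)/s_0. \tag{3}$$
In particular one may take the constant $L=L_{SP}L_\delta$ of [6], [8], where $L_{SP}:=(c^\top x_0-\min_{x\in X}c^\top x)/s_0$. We study the failure probability
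$$\mathcal F_N(r):=\mathbb P^N\{J^\star-g_N(\omega_N)>Lr\},$$
which is well defined because $g_N$ is l.s.c. [8, Lemma 1]. The result to be improved is the explicit form of the main theorem of [8].

**Theorem 1** ([8, Theorem 2 and Corollary 2]). *Let Assumptions 1–4 hold with $\varphi$ strictly increasing, and let $L=L_{SP}L_\delta$. For $N\ge d$ and $\epsilon\in(0,1)$,*
$$\mathcal F_N(\varphi^{-1}(\epsilon))\le d(1-\epsilon)^N.$$

## III. Dimension-free objective value performance

This section reduces the problem to one about nearest-neighbor distances and derives a bound for arbitrary distributions.

### A. Dual reformulation

For $z\in\Delta$ and a Borel probability measure $\mu$ on $\Delta$, define
$$D(z):=\min_{1\le j\le N}\|z-\delta_j\|,\qquad W_\mu:=\int D(z)\,\mathrm d\mu(z).$$
The next lemma is an application of standard semi-infinite duality, see, e.g., [11].

**Lemma 1.** *Under Assumptions 1–3, there is a deterministic probability measure $\mu$ on $\Delta$ such that*
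$$J^\star-g_N(\omega_N)\le LW_\mu,\qquad\forall N\ge1,\ \omega_N\in\Delta^N. \tag{4}$$

*Proof:* Consider pairs $(\nu_0,\nu)$, where $\nu_0\ge0$, $\nu$ is a nonnegative measure on $\Delta$, and $\nu_0+\nu(\Delta)=1$. They form a convex, weak-$*$ compact set. The function
$$\nu_0(c^\top x-J^\star)+\int f(x,z)\,\mathrm d\nu(z) \tag{5}$$
is affine and continuous in the pair. It is convex in $x$, and l.s.c. in $x$ by Fatou's lemma. By the definition of $J^\star$, its maximum over the pairs is nonnegative for each $x\in X$. Sion's minimax theorem therefore gives one pair for which (5) is nonnegative on all of $X$.

Taking $x=x_0$ yields $s_0\nu(\Delta)\le\nu_0(c^\top x_0-J^\star)$. Hence $\nu_0>0$ and $L_\delta\nu(\Delta)/\nu_0\le L$. If $\hat x$ solves (2), then $f(\hat x,z)\le L_\delta D(z)$ for every $z$. Taking $x=\hat x$ gives (4) with $\mu=\nu/\nu(\Delta)$, or with any $\mu$ if $\nu=0$. $\Box$

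Nothing is lost in this reduction.

**Lemma 2.** *If $\mu$ has weights $w_1,\dots,w_k$ at $z_1,\dots,z_k\in\Delta$, there is an RCP satisfying Assumptions 1–3, with $d=k$ and $L=1$, for which $J^\star-g_N(\omega_N)=W_\mu$.*

*Proof:* For $M>0$, take $X=[-M,R]^k$, $c=-w$ and $f(x,\delta)=\max_i(x_i-\|\delta-z_i\|)$. Then $J^\star=0$, $g_N=-W_\mu$ and $L_\delta=1$. At $x_0=(-M,\dots,-M)$ we have $s_0=c^\top x_0=M$, so (3) holds with $L=1$. $\Box$

**Remark 1.** In this program $L_{SP}L_\delta=1+R/M$. Letting $M\to\infty$ shows that the tightness statements below remain true, as suprema, for the choice $L=L_{SP}L_\delta$.

### B. Bounds for arbitrary distributions

We now apply a convex-order comparison, a classical way to bound sums with unknown dependence [12]. The constant in (7) is the one that arises when p-values are merged by a power mean with exponent $1/N$ [13].

**Theorem 2.** *Let Assumptions 1–4 hold and let $N\ge1$. For every $\beta\in(0,1)$,*
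$$\mathcal F_N(\alpha)\le\beta,\qquad\text{where }\ \alpha:=\frac N\beta\int_{1-\beta^{1/N}}^1\varphi^{-1}(u)(1-u)^{N-1}\,\mathrm du. \tag{6}$$
*If $\varphi^{-1}$ is concave, then for every $\epsilon\in(0,1)$,*
$$\mathcal F_N(\varphi^{-1}(\epsilon))\le\Big(1+\frac1N\Big)^N(1-\epsilon)^N<\mathrm e\,(1-\epsilon)^N. \tag{7}$$

*Proof:* Let $U$ be the minimum of $N$ independent uniform variables on $(0,1)$. Since $\mathbb P^N\{D(z)>s\}\le(1-\varphi(s))^N$, each $D(z)$ is stochastically dominated by $\varphi^{-1}(U)$.

Put $a=1-\beta^{1/N}$ and $b=\varphi^{-1}(a)$. The event $\{U>a\}$ has probability $\beta$, and $\alpha=\mathbb E[\varphi^{-1}(U)\mid U>a]\ge b$. We may assume that $\alpha$ is finite. By Jensen's inequality,
$$\mathbb E(W_\mu-b)_+\le\int\mathbb E(D(z)-b)_+\,\mathrm d\mu(z)\le\mathbb E(\varphi^{-1}(U)-b)_+=\beta(\alpha-b).$$
If $\alpha>b$, Markov's inequality gives $\mathbb P^N\{W_\mu>\alpha\}\le\beta$. If $\alpha=b$, then $W_\mu\le\alpha$ almost surely. Lemma 1 now gives (6).

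For (7), set $\beta=(1+1/N)^N(1-\epsilon)^N$, which we may assume is less than $1$. Then $\mathbb E[U\mid U>a]=a+(1-a)/(N+1)=\epsilon$. Concavity gives $\alpha\le\varphi^{-1}(\epsilon)$. $\Box$

The concavity condition holds for the usual functions $\varphi(r)=\min\{1,(r/\bar r)^k\}$ with $k\ge1$. The bound (7) is strictly smaller than that of Theorem 1 for all $d\ge3$, and it allows $N<d$.

### C. Tightness

The distances $D(z)$ come from one common sample and obey the triangle inequality, so their dependence is not arbitrary. Nevertheless, (7) is optimal.

**Proposition 1.** *Fix $N\ge1$ and $\epsilon\in(0,1)$. The supremum of $\mathcal F_N(\varphi^{-1}(\epsilon))$, over all dimensions and all data satisfying Assumptions 1–4 with $\varphi^{-1}$ concave, equals*
$$\min\{1,(1+1/N)^N(1-\epsilon)^N\}.$$

*Proof:* Only the lower bound remains to be shown. Choose $a\in(0,1)$ with $\bar u:=a+(1-a)/(N+1)>\epsilon$. The supremum of $(1-a)^N$ over these $a$ is the stated value.

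For $k\ge2$, let $G=\{a+(1-a)l/k:l=0,\dots,k-1\}$. Let $\Delta\subset\mathbb R^{k+1}$ consist of the origin, the first $k$ standard basis vectors $z_1,\dots,z_k$, and the points
$$y(\zeta)=\big(-\zeta/2,\ \sqrt{k-\|\zeta\|^2/4}\,\big),\qquad\zeta\in G^k.$$
Spread mass $1-a$ uniformly over the $y(\zeta)$ and mass $\min\{a,1-a\}/k$ uniformly over the $z_i$. Put the remaining mass at the origin. We have $\|y(\zeta)-z_i\|^2=k+1+\zeta_i$, and all other squared distances are at most $k+1$.

Let $h(u)=\sqrt{k+1+u}$ for $u\in[0,1]$. Every ball of radius $h(u)$ centered in $\Delta$ has mass at least $u$:

- The ball at the origin contains $\Delta$.
- The ball at $z_i$ misses only the $y(\zeta)$ with $\zeta_i>u$, whose mass is at most $1-u$.
- The ball at $y(\zeta)$ can miss only points $z_i$, and only if $u<1-(1-a)/k$. Their mass is then at most $1-u$.

Thus Assumption 4 holds with the concave, strictly increasing function $\varphi^{-1}(u)=\min\{h(u),h(1)u/u_0\}$, where $u_0$ is the minimum of $\epsilon$ and the smallest atom of $\mathbb P$. Moreover, $\varphi^{-1}(\epsilon)=h(\epsilon)$.

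Let $\mu$ be uniform on the $z_i$. With probability $(1-a)^N$, all samples have the form $y(\zeta)$. Given this event, $D(z_i)=h(V_i)$, where the $V_i\in[0,1]$ are independent and have mean within $1/k$ of $\bar u$. By Chebyshev's inequality,
$$2\sqrt{k+1}\,\big(W_\mu-h(\epsilon)\big)=\frac1k\sum_{i=1}^kV_i-\epsilon+O(1/k)\ \longrightarrow\ \bar u-\epsilon>0$$
in conditional probability as $k\to\infty$. Lemma 2 completes the proof. $\Box$

**Remark 2.** In [8], Theorem 1 is first proved with $L$ replaced by a Lipschitz constant $L_g$ of $g_d$ for the distance $\max_j\|\delta_j-\delta_j'\|$. Assumptions 2 and 3 then supply such a constant. Knowledge of $L_g$ alone does not allow the factor $d$ to be lowered.

To see this, fix $z_1,\dots,z_d\in\Delta$ and $p\ge1$. Minimize $-s$ over $0\le s\le d^{1/p}R$ and $y\in[-R^p,R^p]^d$ with $\sum_iy_i=0$, subject to
$$\max_i\big(y_i+s^p/d-\|\delta-z_i\|^p\big)\le0,\qquad\forall\delta\in\Delta.$$
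This convex program has $d$ free variables, $J^\star=0$ and $g_N=-(\sum_iD(z_i)^p)^{1/p}$, so $L_g=d^{1/p}$ is admissible. As $p\to\infty$, the probability that the gap exceeds $L_gr$ tends to $\mathbb P^N\{\max_iD(z_i)>r\}$. If the balls $\mathbb B_r(z_i)$ are disjoint and have mass $\epsilon=\varphi(r)$, this is at least $d(1-\epsilon)^N-\binom d2(1-2\epsilon)^N$. The latter is asymptotic to $d(1-\epsilon)^N$ as $N\to\infty$.

## IV. Exact bounds via localization

The distributions in Proposition 1 are tailored to $N$ and $\epsilon$. We now fix a distribution of the following kind and show that the factor in (7) can be replaced by $1$.

**Assumption 5.** We have $m\ge2$, and $\Delta$ is either (a) a compact convex set with nonempty interior or (b) the unit sphere. With respect to volume in case (a), or surface measure in case (b), $\mathbb P$ has a density that is bounded above and bounded away from zero on $\Delta$.

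Let $n=m$ in case (a) and $n=m-1$ in case (b). In this section $\gamma$ and $C$ denote positive constants that may change from line to line and **depend only on $(\Delta,\mathbb P)$**.

We will show that a point mass $\mu$ maximizes the upper tail of $W_\mu$. The analogous fact for averages of independent chi-square variables is due to Székely and Bakirov [14]. Here nearby points give strongly dependent distances, so we use a geometric argument. If $\mu$ is spread out, the tail is small. Otherwise we compare $W_\mu$ with $D(z_0)$ at a suitable center $z_0$, and show that averaging removes more probability from the tail than it adds.

### A. Geometric properties

We attach to each $z\in\Delta$ a set $\Theta_z$ of unit vectors and curves $y_z(s,\xi)\in\Delta$, for $\xi\in\Theta_z$ and $0\le s\le r_0$. Here $r_0\in(0,1]$ does not depend on $z$.

In case (a), the convex hull of $z$ and a fixed ball inside $\Delta$ contains a cone with vertex $z$ of fixed angle and height. We take for $\Theta_z$ its spherical cap of directions and put $y_z(s,\xi)=z+s\xi$. In case (b), $\Theta_z$ is the unit sphere of $z^\perp$ and
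$$y_z(s,\xi)=(1-s^2/2)z+s\sqrt{1-s^2/4}\;\xi.$$
Let $\mathrm d\xi$ be the uniform probability measure on $\Theta_z$. In both cases, in these coordinates,
$$\|y_z(s,\xi)-z\|=s,\quad\|y_z(s,\xi)-y_z(s',\xi)\|\le2|s-s'|,\quad\mathrm d\mathbb P\ge\gamma s^{n-1}\mathrm ds\,\mathrm d\xi. \tag{8}$$
Together with the upper bound on the density, this gives
$$\gamma(s'^n-s^n)\le v_z(s')-v_z(s)\le C(s'^n-s^n),\qquad0\le s\le s'\le r_0. \tag{9}$$

**Lemma 3.** *After decreasing $r_0$ if necessary, there is $\gamma_0\in(0,1]$ such that the following holds for $0<r\le r_0/2$ and $z,z'\in\Delta$ with $\ell:=\|z-z'\|>0$.*

*(i) If $\ell\le\gamma_0r$, there are sets $\Theta^+,\Theta^-\subseteq\Theta_z$, each of measure at least $\gamma_0$, with*
$$\|z'-y_z(r,\xi^+)\|-\|z'-y_z(r,\xi^-)\|\ge\gamma_0\ell,\qquad\forall\xi^\pm\in\Theta^\pm.$$

*(ii) For every $\ell$, $\ \mathbb P\{\mathbb B_r(z)\triangle\mathbb B_r(z')\}\ge\gamma r^{n-1}\min\{\ell,r\}$.*

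*Proof:* (i) Let $w$ be the projection of $z'-z$ onto the span of $\Theta_z$. Then $\|w\|\ge\ell/2$, and expanding the squared distance gives, uniformly,
$$\|z'-y_z(r,\xi)\|=r-w^\top\xi+O(\ell^2/r+r\ell).$$
No nonzero linear form on that span is constant on $\Theta_z$, and all the sets $\Theta_z$ are congruent. By compactness, $w^\top\xi/\|w\|$ has oscillation at least some fixed $\gamma_1>0$ on $\Theta_z$. Let $\Theta^+$ and $\Theta^-$ be the $\gamma_1/4$-neighborhoods in $\Theta_z$ of a minimizer and a maximizer, respectively. Their measures are bounded below, and the difference in (i) is at least $\gamma_1\ell/4-C(\gamma_0+r_0)\ell$. Now take $\gamma_0$ and $r_0$ small.

(ii) Suppose first that $\ell\le\gamma_0r$. By (i), either $\|z'-y_z(r,\xi)\|\ge r+\gamma_0\ell/2$ on all of $\Theta^+$, or $\|z'-y_z(r,\xi)\|\le r-\gamma_0\ell/2$ on all of $\Theta^-$. In the first case the symmetric difference contains $y_z(s,\xi)$ for $\xi\in\Theta^+$ and $0<r-s<\gamma_0\ell/4$. In the second it does so for $\xi\in\Theta^-$ and $0<s-r<\gamma_0\ell/4$. The claim follows from (8).

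Now let $\ell>\gamma_0r$. In case (b), the area of the symmetric difference of two equal caps is nondecreasing in the distance between their centers, so the claim follows from the case $\ell=\gamma_0r$. In case (a), apply a similarity so that $z=0$, $r=1$, and $\mathcal C=\{s\xi:0\le s\le2,\ \xi\in\Theta_z\}$ is a fixed cone contained in the image of $\Delta$. The volume of $\mathcal C\cap(\mathbb B_1(0)\triangle\mathbb B_1(z'))$ is continuous in $z'$ and constant for $\|z'\|>3$. It is positive for $z'\ne0$, because two distinct spheres share no relatively open piece. It is therefore bounded below on $\|z'\|\ge\gamma_0$. $\Box$

### B. Tail estimates

Choose $r_1\in(0,r_0/2]$ with $v_z(r_1)\le1/4$ for all $z$. Fix $r\in(0,r_1]$ and $N$, and put
$$\epsilon=\varphi_*(r),\qquad t=N\epsilon,\qquad\tau=r/t,\qquad q=(1-\epsilon)^N.$$
By (9), $\epsilon$ is comparable to $r^n$, so that
$$\gamma/N\le r^{n-1}\tau\le C/N. \tag{10}$$
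We introduce a parameter $A$ and write $K=\sqrt A$. In Lemmas 4–7 we assume that $A\ge A_0$ and $t\ge A^3$, where $A_0$ is large and depends only on $(\Delta,\mathbb P)$. In particular, $K\ge1$, $A\tau\le\gamma_0r$, $K\tau\le r/2$, $2A^2/t\le K/4$, and $N\ge t$ is large. The constants $\gamma$ and $C$ do not depend on $A$.

Let $\tilde D(z)$ be the distance from $z$ to the first $N-1$ samples. For a probability measure $\mu$ on $\Delta$, define
$$Y(z)=\frac{D(z)-r}\tau,\qquad\tilde Y(z)=\frac{\tilde D(z)-r}\tau,\qquad S=\int Y\,\mathrm d\mu.$$
Then $Y\le\tilde Y$ and $\{W_\mu>r\}=\{S>0\}$. Our goal is $\mathbb P^N\{S>0\}\le q$.

**Lemma 4.** *There is a constant $C_1$, depending only on $(\Delta,\mathbb P)$, such that for all $z\in\Delta$,*
$$\mathbb E\,\tilde Y(z)_+\le Cq,\qquad\mathbb P^N\{\tilde Y(z)>-K\}\le2q\,\mathrm e^{C_1K}. \tag{11}$$
*If $z,z'\in\Delta$ and $\|z-z'\|\ge A\tau/2$, then*
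$$\mathbb E\big[(1+K+\tilde Y(z))\,\mathbf 1\{\tilde Y(z)>-K,\ \tilde Y(z')>-K\}\big]\le Cq/K. \tag{12}$$
*The same bounds hold for $Y$.*

*Proof:* Consider a set of mass at least $\epsilon+u/N$, where $u\in\mathbb R$. The first $N-1$ samples miss it with probability at most
$$(1-\epsilon)^{N-1}\exp\Big(-u\,\frac{N-1}{N(1-\epsilon)}\Big).$$
The fraction lies in $[1,2]$. This probability is thus at most $2q\,\mathrm e^{-u}$ if $u\ge0$, and at most $2q\,\mathrm e^{2|u|}$ if $u<0$.

For $r\le s\le R$ we have $\min\{s,r_0\}-r\ge\gamma(s-r)$, so (9) gives $v_z(s)\ge\epsilon+\gamma r^{n-1}(s-r)$. Since $\tilde D\le R$, it follows from (10) that
$$\mathbb P^N\{\tilde Y(z)>u\}\le2q\,\mathrm e^{-\gamma u},\qquad\forall u\ge0. \tag{13}$$
Integration gives the first bound in (11). The second follows from $v_z(r-K\tau)\ge\epsilon-CK/N$.

For (12), Lemma 3(ii) and (10) give
$$\mathbb P\{\mathbb B_r(z)\cup\mathbb B_r(z')\}\ge\epsilon+\tfrac12\mathbb P\{\mathbb B_r(z)\triangle\mathbb B_r(z')\}\ge\epsilon+\gamma A/N.$$
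Reducing both radii by $K\tau$ removes mass at most $C\sqrt A/N$. For large $A_0$, the event $E$ in (12) therefore has probability at most $2q\,\mathrm e^{-\gamma A}$. The integrand in (12) is at most $(1+K+A)\mathbf 1\{E\}+(\tilde Y(z)-A)_+$. By (13), its expectation is at most $CqA\,\mathrm e^{-\gamma A}\le Cq/K$.

All the functions involved are nondecreasing in $\tilde Y$, which gives the bounds for $Y$. $\Box$

These estimates settle the case of a spread-out measure.

**Lemma 5.** *If $\mu(\mathbb B_{A\tau/2}(z))\le3/4$ for all $z\in\Delta$, then $\mathbb P^N\{S>0\}\le Cq/K$.*

*Proof:* Let $H=\{z\in\Delta:Y(z)>-K\}$. If $S>0$ and $\mu(H)\le7/8$, then $\int Y_+\,\mathrm d\mu\ge\int Y_-\,\mathrm d\mu\ge K/8$. By (11) and Markov's inequality, this has probability at most $Cq/K$.

If $S>0$ and $\mu(H)>7/8$, then $\int_H(K+Y)\,\mathrm d\mu\ge K$, and $\mu(H\setminus\mathbb B_{A\tau/2}(z))\ge1/8$ for every $z$. Hence
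$$\iint_{\|z-z'\|>A\tau/2}(K+Y(z))\,\mathbf 1\{z,z'\in H\}\,\mathrm d\mu(z)\,\mathrm d\mu(z')\ge K/8.$$
By (12) and Markov's inequality, this also has probability at most $Cq/K$. $\Box$

### C. Localization analysis

Suppose now that $\mu(\mathbb B_{A\tau/2}(z))>3/4$ for some $z\in\Delta$. Let $z_0$ minimize
$$\zeta\mapsto\int\min\{\|z-\zeta\|^2,A^2\tau^2\}\,\mathrm d\mu(z) \tag{14}$$
over $\zeta\in\Delta$, and put
$$Q=\mathbb B_{A\tau}(z_0),\quad p=\mu(Q^c),\quad\theta=\int\min\{1,\|z-z_0\|^2/\tau^2\}\,\mathrm d\mu,\quad\kappa=2A^2\theta/t.$$
The number $\theta\in[0,1]$ measures how far $\mu$ is from the point mass at $z_0$. Since we seek an exact bound, every error term must be proportional to $\theta$. Clearly $p\le\theta$. Also $p\le1/2$, because the minimum of (14) is at most $A^2\tau^2/2$.

The function $\zeta\mapsto\int_Q\|z-\zeta\|^2\mathrm d\mu+pA^2\tau^2$ dominates (14) and agrees with it at $z_0$. Hence $z_0$ minimizes this function over $\Delta$ as well. Let
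$$b=\int_Q(z-z_0)\,\mathrm d\mu,\qquad\sigma^2=\int_Q\|z-z_0\|^2\,\mathrm d\mu\le A^2\tau^2\theta.$$
In case (a), $b=0$, since the barycenter of $\mu$ restricted to $Q$ lies in $\Delta$. In case (b), first-order optimality makes $b$ parallel to $z_0$, so $\|b\|=|b^\top z_0|=\sigma^2/2$.

For any $y$ and any $\rho\ge\max\{\|y-z_0\|,r/2\}$, we integrate $\|z-y\|\le(\|z-y\|^2+\rho^2)/(2\rho)$ over $Q$ and expand about $z_0$. This gives
$$\int_Q\|z-y\|\,\mathrm d\mu\le(1-p)\rho+\|b\|+\frac{\sigma^2}{2\rho}\le(1-p)\rho+\kappa\tau. \tag{15}$$

Write $Y_0=Y(z_0)$, $\tilde Y_0=\tilde Y(z_0)$ and $q_0=\mathbb P^N\{Y_0>0\}\le q$. Define also
$$Z=\int_{Q^c}Y_+\,\mathrm d\mu,\qquad\tilde Z=\int_{Q^c}\tilde Y_+\,\mathrm d\mu,\qquad\eta=\frac1K+\frac{A^2\mathrm e^{C_1K}}t.$$
From (11), (12) and $p\le\theta$,
$$\mathbb E\big[(\kappa+\tilde Z)\,\mathbf 1\{\tilde Y_0>-K\}\big]\le Cq\theta\eta. \tag{16}$$

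The first lemma bounds the probability that averaging adds to the tail.

**Lemma 6.** $\ \mathbb P^N\{Y_0\le0<S\}\le Cq\theta\eta$.

*Proof:* Apply (15) with $y$ a sample nearest to $z_0$ and $\rho=r+\tau\max\{Y_0,-K\}$. On the event $\{Y_0\le0<S\}$ this yields
$$0<S\le-\tfrac12\min\{|Y_0|,K\}+\kappa+Z. \tag{17}$$
If $Y_0\le-K$, then $Z\ge K/4$. By (11), this has probability at most $Cqp/K$.

Consider the part of the event on which $Y_0>-K$. By symmetry, its probability is at most $N$ times the probability that, in addition, $\delta_N$ is nearest to $z_0$. In that case $\tilde Y_0>-K$, and (17) together with $Z\le\tilde Z$ gives
$$r-2(\kappa+\tilde Z)\tau<\|\delta_N-z_0\|\le r.$$
Given the first $N-1$ samples, this has probability at most $C(\kappa+\tilde Z)/N$, by (9) and (10). The claim follows from (16). $\Box$

The second lemma bounds from below the probability that averaging removes. Near $z_0$ the mechanism is the following. When two samples lie just outside $\mathbb B_r(z_0)$ in different directions, each point of $Q$ can use the nearer of the two.

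**Lemma 7.** $\ \mathbb P^N\{S\le0<Y_0\}\ge\gamma q_0\theta-Cq\theta\eta$.

*Proof:* For $\xi\in\Theta_{z_0}$, put $y_\xi=y_{z_0}(r,\xi)$ and
$$T(z,\xi)=\begin{cases}(\|z-y_\xi\|-\tilde D(z))_+/\tau,&z\in Q,\\ \tilde Y(z)_-,&z\notin Q,\end{cases}\qquad T(\xi)=\int T(z,\xi)\,\mathrm d\mu(z).$$
These quantities depend only on the first $N-1$ samples.

If $\delta_N=y_\xi$, then $D(z)=\|z-y_\xi\|-\tau T(z,\xi)$ on $Q$, and $Y(z)\le\tilde Y(z)_+-T(z,\xi)$ on $Q^c$. By (15) with $\rho=r$, we get $S\le\kappa+\tilde Z-T(\xi)$. By (8), moving $\delta_N$ to $y_{z_0}(r+u\tau,\xi)$ with $0<u<1$ increases $S$ by at most $2u$. Therefore, whenever
$$0<2u<\min\{1,\tilde Y_0,T(\xi)\}-\kappa-\tilde Z,$$
this position of $\delta_N$ gives $S\le0<Y_0$ and makes $\delta_N$ the unique sample nearest to $z_0$.

The corresponding events for the $N$ possible indices are disjoint and equally likely. Integrating over $(u,\xi)$ with (8) and (10), we obtain
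$$\mathbb P^N\{S\le0<Y_0\}\ge\gamma\int\mathbb E\Big[\big(\min\{1,\tilde Y_0,T(\xi)\}-\kappa-\tilde Z\big)\mathbf 1\{\tilde Y_0>0\}\Big]\mathrm d\xi.$$
By (16) and concavity of the minimum, the right-hand side is at least
$$\gamma\int I(z)\,\mathrm d\mu(z)-Cq\theta\eta,\qquad I(z):=\int\mathbb E\min\{1,(\tilde Y_0)_+,T(z,\xi)\}\,\mathrm d\xi. \tag{18}$$

It remains to bound $I(z)$. Since $v_{z_0}(r)\le1/4$ and $N$ is large, (9) and (10) give
$$\mathbb P^N\{\tilde Y_0>1\}\ge(1-v_{z_0}(r)-C/N)^{N-1}\ge\gamma q_0. \tag{19}$$
For $z\notin Q$, (12) and (19) imply
$$I(z)\ge\mathbb P^N\{\tilde Y_0>1,\ \tilde Y(z)\le-1\}\ge\gamma q_0-Cq/K. \tag{20}$$

For $z\in Q\setminus\{z_0\}$, let $w=\min\{1,\|z-z_0\|/\tau\}$ and $a=\gamma_0w/8$. Take $\Theta^\pm$ from Lemma 3(i), applied to the pair $(z_0,z)$. Let $E$ be the event that $\tilde Y_0>a$ and that one of the first $N-1$ samples lies in
$$\{y_{z_0}(r+u\tau,\xi):a<u<2a,\ \xi\in\Theta^-\}.$$
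This set is disjoint from $\mathbb B_{r+a\tau}(z_0)$ and has mass at least $\gamma w/N$. Given $\tilde Y_0>a$, the samples remain independent, so the set is hit with conditional probability at least $\gamma w$. By (19), $\mathbb P^N\{E\}\ge\gamma q_0w$.

On $E$ we have $\tilde D(z)\le\|z-y_{\xi^-}\|+4a\tau$ for some $\xi^-\in\Theta^-$. Hence $T(z,\xi)\ge\gamma_0w-4a=4a$ for all $\xi\in\Theta^+$, and
$$I(z)\ge\gamma_0\,a\,\mathbb P^N\{E\}\ge\gamma q_0w^2. \tag{21}$$
Integrating (20) and (21) gives $\int I\,\mathrm d\mu\ge\gamma q_0\theta-Cqp/K$. With (18), this proves the lemma. $\Box$

We can now prove the main result of the paper.

**Theorem 3.** *Let Assumption 5 hold. There are $\epsilon_0\in(0,1/4]$ and $t_0>0$, depending only on $(\Delta,\mathbb P)$, with the following property. For every $d$, every RCP satisfying Assumptions 1–3, every $\varphi$ satisfying Assumption 4, and all $N,\epsilon$ with $t_0/N\le\epsilon\le\epsilon_0$,*
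$$\mathbb P^N\{J^\star\le g_N(\omega_N)+L\varphi^{-1}(\epsilon)\}\ge1-(1-\epsilon)^N. \tag{22}$$
*For $\varphi=\varphi_*$, equality holds for an RCP with $d=1$.*

*Proof:* By (9), $\varphi_*$ is continuous and strictly increasing on $[0,r_1]$, with $\varphi_*(0)=0$. Put $\epsilon_0=\varphi_*(r_1)$ and $r=\varphi_*^{-1}(\epsilon)\le\varphi^{-1}(\epsilon)$. By Lemma 1, it suffices to show that $\mathbb P^N\{S>0\}\le q$ for every $\mu$.

If Lemma 5 applies, this probability is at most $Cq\eta$. Otherwise, Lemmas 6 and 7, in which we may take $\gamma\le1$, give
$$\begin{aligned}\mathbb P^N\{S>0\}&=q_0+\mathbb P^N\{Y_0\le0<S\}-\mathbb P^N\{S\le0<Y_0\}\\&\le q_0(1-\gamma\theta)+Cq\theta\eta\\&\le q\big(1-\theta(\gamma-C\eta)\big).\end{aligned}$$
Choose first $A\ge A_0$ and then $t_0\ge A^3$ so large that $C\eta\le\gamma$ for all $t\ge t_0$. Both bounds are then at most $q$. These choices do not depend on $\mu$, $r$ or $N$, which proves (22).

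Finally, $v_z(r)$ is continuous in $z$, so some $z\in\Delta$ has $v_z(r)=\epsilon$. Lemma 2, applied to the point mass at $z$, gives a program with one variable and failure probability $(1-\epsilon)^N$. $\Box$

**Corollary 1.** *Under Assumption 5, let $0<\epsilon\le\epsilon_0$ and $0<\beta\le\mathrm e^{-2t_0}$. Then $\mathcal F_N(\varphi_*^{-1}(\epsilon))\le\beta$ holds for all RCPs satisfying Assumptions 1–3 if and only if*
$$N\ge\frac{\ln\beta}{\ln(1-\epsilon)}.$$

*Proof:* The program with one variable has failure probability $(1-\epsilon)^N$ for every $N$, which proves necessity. Conversely, the stated inequality and $-\ln(1-\epsilon)\le2\epsilon$ imply $N\epsilon\ge t_0$, so Theorem 3 applies. $\Box$

**Remark 3.** We have not computed $t_0$ and $\epsilon_0$, and the proof gives conservative values that may depend on $m$. For numerical certificates one should use Theorem 2, which has no threshold. When $\varphi_*^{-1}$ is concave, (7) requires at most $\lceil1/\epsilon\rceil$ samples more than the necessary number in Corollary 1.

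## V. An illustrative example

Let $\mathbb P$ be uniform on the unit circle, as in the example of [8]. Then $\varphi_*^{-1}(\epsilon)=2\sin(\pi\epsilon/2)$, which is concave. The table gives the number of samples with which each bound certifies $J^\star-g_N\le2L\sin(\pi\epsilon/2)$, for $\epsilon=0.01$ and confidence $0.99$.

| | $d=10$ | $d=100$ | $d=1000$ |
|---|---|---|---|
| Theorem 1, from [8] | 688 | 917 | 1146 |
| Bound (7) | 558 | 558 | 558 |
| Necessary, by Lemma 2 | 459 | 459 | 459 |

The same distribution shows that Theorem 3 needs a lower bound on $N\epsilon$. Apply Lemma 2 with equal weights at two antipodal points $z_1,z_2$, and let $N\to\infty$ with $\epsilon=t/N$. The variables $ND(z_i)/\pi$ converge jointly to independent standard exponentials, while $N\varphi_*^{-1}(\epsilon)/\pi\to t$. The failure probability therefore tends to $(1+2t)\mathrm e^{-2t}$. At $t=1$ this equals $3\mathrm e^{-2}$, which exceeds the limit $\mathrm e^{-1}$ of $(1-\epsilon)^N$.

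## VI. Conclusions

Under Slater and Lipschitz conditions, the objective value of a scenario program can be certified with a sample size that does not depend on the number of decision variables. When $\varphi^{-1}$ is concave, the factor $d$ in the bound of Wang and Jungers can be replaced by $(1+1/N)^N$, and no better bound is valid for all dimensions and distributions. For a fixed density bounded above and below on a convex body or a sphere, the optimal factor is exactly $1$ at small radius and high confidence. The best threshold $t_0$, and the exact worst case over all distributions for a fixed $d\ge2$, are not determined here.
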